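\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{Optimally trained Convex Networks admit arbitrage on basket options}
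\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemaire, Pagès and Yeo price basket options with a maximum of $n$ affine functions, whose convexity is meant as a protection against arbitrage. We prove that, with $d\ge2$ assets, optimal training forces arbitrage. For large $n$, every such network whose $\mathbb{L}^2$-error is within a factor $\gamma<\gamma_d$ of the minimum admits a static arbitrage, with a profit of at least the order $n^{-2/d}$ of the pricing error. The explicit constant $\gamma_d$ exceeds $1$ for every $d\ge2$ and grows like $\sqrt d$. The proof rests on an inequality between the Delta error and the price error of arbitrage-free quotes. We also show that excluding arbitrage does not change the convergence rate: a martingale model with $m$ scenarios reproduces all Black--Scholes basket prices on a box up to $\mathcal{O}(m^{-2})$, in any dimension.
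\end{abstract}

\section*{Introduction}
A network that replaces a pricing model should not produce quotes against which a riskless profit can be made. This is one of the motivations given by Lemaire, Pagès and Yeo \cite{LPY24} for their \emph{Convex Network}, a maximum of $n$ affine functions, possibly smoothed, and possibly parametrized through additional linear layers (\emph{scrambling}). They train it by least squares to return the price of a basket call as a function of the $d$ initial asset prices. They also bound the approximation error by $\mathcal{O}(n^{-2/d})$, using \cite{BGS15} and optimal quantization. In this paper we ask whether the network that this training aims at is free of arbitrage and, if it is not, how much accuracy must be given up to make it so.

For one asset and one maturity, convexity is the whole of the no-arbitrage condition, apart from bounds on slopes and levels. Architectures that certify the absence of arbitrage are available for single-asset call surfaces \cite{AFNO26}. For baskets, Henkin and Shananin \cite{HS90} characterized the possible price functions, and d'Aspremont and El Ghaoui \cite{AE06} used convexity as a tractable relaxation of their conditions. Geometrically, basket prices are values of the support function of a \emph{lift zonoid} \cite{KM98,MS10}, and a polytope is a zonoid only if all its two-dimensional faces are centrally symmetric \cite{Bol69,Wit78}. It is therefore classical that some maxima of affine functions are not basket prices.

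These facts do not answer our question. The target is itself free of arbitrage, and a trained network converges to it. Its defects could be negligible with respect to the pricing error, or removable at a negligible cost. The sharp results on approximating zonoids by zonotopes \cite{BLM89,Mat96,Sie23} do not decide this either. They count summands rather than affine pieces, and they concern exponents, whereas the answer turns out to lie in the leading constant.

We make three contributions. The first is an inequality satisfied by all asymptotically arbitrage-free quotes, which bounds their Delta error by their price error. It involves the Frobenius norm of the Hessian of the target, and its constant is within $2\%$ of the best possible. The second is our main theorem: in every dimension $d\ge2$, nearly optimal networks violate this inequality. Hence they admit an arbitrage as large as their error, and removing it multiplies the error by at least a constant times $\sqrt d$. To our knowledge, no such separation was known in any dimension. The third is a construction of arbitrage-free scrambled networks that retain the rate $n^{-2/d}$ with only $\mathcal{O}(n^{1/d})$ real parameters.

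Section \ref{sec:setting} defines the arbitrage of a network and states the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:scenarios} contains the arbitrage-free construction. Section \ref{sec:constants} computes the constants used in the main theorem.

\vspace{0.4cm}
\noindent\textbf{\textsl{Notations}.}
$\bullet$ $|\cdot|$ stands for the Euclidean norm of a vector, the Frobenius norm of a matrix, or the Lebesgue measure of a set. The order on symmetric matrices is $\preceq$.

\noindent$\bullet$ $\mathcal{B}(x,R)$ is a closed Euclidean ball, and $\omega_d:=|\mathcal{B}(0,1)|=\pi^{d/2}/\Gamma(1+d/2)$.

\noindent$\bullet$ $\|\sigma\|$ is the total variation of a signed measure $\sigma$.

\noindent$\bullet$ $\hat u(\xi):=\int u(x)e^{-i\langle\xi,x\rangle}\dd x$. For a kernel $\rho$ on $\R^d$ and $h>0$, $\rho_h:=h^{-d}\rho(\cdot/h)$.

\noindent$\bullet$ $\N_n$ is the set of maxima of at most $n$ affine functions on $\R^d$, which are called \emph{hyperplanes}.

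\section{Convex Networks and static arbitrage}
\label{sec:setting}
The \emph{LinearMax} networks of \cite{LPY24} with $n$ units compute exactly the functions of $\N_n$, and so do their scrambled versions. The \emph{LogSumExp} networks replace $\max_i\ell_i$ by $\lambda^{-1}\log\sum_ie^{\lambda\ell_i}$, which differs from it by at most $\log(n)/\lambda$. Throughout, $d\ge2$ and the inputs lie in a compact box $\X\subset(0,+\infty)^d$ with non-empty interior.

\subsection{Basket quotes}
Consider the Black--Scholes model with rate $r$, volatilities $\sigma_i>0$ and an invertible correlation matrix. Fix a basket call with weights $\alpha_i>0$, strike $K>0$ and maturity $T$. In units of $Ke^{-rT}$, its price for the initial asset prices $s$ is
\begin{equation}
\label{price}
v(s):=\E\big(\langle s,Y\rangle-1\big)_+,\qquad Y^i:=\frac{\alpha_i}{K}\,e^{(r-\sigma_i^2/2)T+\sigma_iW^i_T}.
\end{equation}
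If today's spot is $s^*$, then $v(s)$ is also today's price of the call on the basket with weights $\alpha_is_i/s_i^*$. A network $g$ trained to approximate $v$ on $\X$ thus quotes a whole family of options in one and the same market.

\begin{definition}
A \emph{portfolio} is a finitely supported signed measure $\sigma$ on $\X$. It is \emph{safe} if its payoff $\int(\langle s,y\rangle-1)_+\,\sigma(\mathrm{d}s)$ is non-negative for every $y\in\R_+^d$. The \emph{arbitrage} of a continuous function $g$ is
\[
\A(g):=\sup\Big\{-\int g\dd\sigma\;:\;\sigma\text{ safe},\ \|\sigma\|\le1\Big\}\ge0 .
\]
\end{definition}

Thus $\A(g)$ is the largest model-free profit per option traded. It vanishes for every positive mixture of the functions $s\mapsto(\langle s,y\rangle-1)_+$, in particular for $v$. Moreover,
\begin{equation}
\label{lip}
|\A(g)-\A(\tilde g)|\le\sup_\X|g-\tilde g|.
\end{equation}

\begin{example}[Seven options]
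Here is the classical obstruction of \cite{Bol69,Wit78} in the present terms. Suppose that $g=\max(\ell_1,\ell_2,\ell_3)$ near an interior point $z$, where the $\ell_i$ agree at $z$ and have affinely independent slopes. Let $\bar\ell$ be their mean. For small $t>0$ there are points $z_1,z_2,z_3$ near $z$, with mean $z$, such that $(\ell_i-\bar\ell)(z_j)=t(\frac13-\mathbf{1}_{i=j})$. The portfolio
\[
\sigma=\delta_{z_1}+\delta_{z_2}+\delta_{z_3}+3\delta_z-2\sum_{i<j}\delta_{(z_i+z_j)/2}
\]
is safe by Popoviciu's inequality (Theorem \ref{tools}\,(i)). It annihilates $\bar\ell$, so its price is $t+0-2t<0$.
\end{example}

A network can avoid this configuration, or confine it to a scale at which the profit is negligible. Our proof therefore does not rely on it. All it requires from $v$ is the last assertion of the next proposition. Let $\Theta$ be the open unit simplex $\{\theta_i>0,\ \sum_i\theta_i=1\}$, with $\mathrm{d}\theta=\mathrm{d}\theta_1\cdots\mathrm{d}\theta_{d-1}$, and set $\Xi(\theta):=1+|(\log\theta_i)_i|$.

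\begin{proposition}
\label{prop:v}
One has
\begin{equation}
\label{polar}
v(s)=\int_\Theta\int_0^\infty\big(\langle s,\theta\rangle-t\big)_+\,w(\theta,t)\dd t\dd\theta,\qquad
w(\theta,t)=c_0(\theta)\,e^{c_1(\theta)\log t-c_2\log^2t},
\end{equation}
where $c_2>0$, $|c_1|\le C\,\Xi$ and $0<c_0\le Ce^{-\Xi^2/C}$ for some constant $C$. Moreover $\iint t\,w=1$ and $\iint\theta\,w=\E Y$. The function $v$ is $\mathcal{C}^2$ on $(0,+\infty)^d$, with a positive definite Hessian.
\end{proposition}

\begin{proof}
Substitute $y=\theta/t$, so that $\mathrm{d}y=t^{-d-1}\dd t\dd\theta$. This gives the integral formula and the two moment identities, with $w=t^{-d-2}p_Y(\theta/t)$, where $p_Y$ is the density of $Y$. Expanding the positive definite quadratic form in this lognormal density gives the stated form of $w$. In particular $w$ is bounded when $t$ stays in a compact subset of $(0,+\infty)$. Hence $\nabla^2v(s)=\int_\Theta\theta\theta^\top w(\theta,\langle s,\theta\rangle)\dd\theta$, which is continuous and positive definite.
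\end{proof}

\subsection{Accuracy forces arbitrage}
Let $f$ be $\mathcal{C}^2$ near $\X$ with a positive definite Hessian, for instance $f=v$. Let the training distribution $\mu$ have a continuous positive density $p$ on $\X$; in \cite{LPY24} it is uniform. Set
\[
\mathcal{E}_n:=\inf_{g\in\N_n}\|f-g\|_{\mathbb{L}^2(\mu)},\qquad
\mathcal{J}:=\Big(\int_\X(\det\nabla^2f)^{\frac2{d+4}}\,p^{\frac d{d+4}}\dd x\Big)^{\frac12+\frac2d},
\]
and define the dimensional constants
\begin{equation}
\label{consts}
G_d:=\frac{\omega_d^{-2/d}}{d+2},\qquad
a_d:=G_d\sqrt{\frac{5d}{26}},\qquad
\gamma_d:=\max\bigg(1.03,\ \sqrt{\frac{3d^2}{26(d+2)}}\bigg).
\end{equation}

\begin{theorem}[Cost of the absence of arbitrage]
\label{main}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $g_n\in\N_n$ and $\A(g_n)=o(n^{-2/d})$ along a sequence of integers $n\to+\infty$, then along this sequence
\[
\liminf\ n^{2/d}\,\|f-g_n\|_{\mathbb{L}^2(\mu)}\ge a_d\,\mathcal{J}.
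\]
\item Without any constraint, $\limsup_n n^{2/d}\,\mathcal{E}_n\le a_d\,\mathcal{J}/\gamma_d$.
\item For every $\gamma\in[1,\gamma_d)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $g\in\N_n$,
\[
\|f-g\|_{\mathbb{L}^2(\mu)}\le\gamma\,\mathcal{E}_n\quad\Longrightarrow\quad\A(g)\ge c\,n^{-2/d}.
\]
\item Let $\lambda_n$ satisfy $\log(n)/\lambda_n=o(n^{-2/d})$. Then (a)--(c) also hold with $\N_n$ replaced by the LogSumExp networks with $n$ units and parameter $\lambda_n$. This covers the choice $\lambda_n=n^{2/d+1/2}$ of \cite{LPY24}.
\end{enumerate}
\end{theorem}

\begin{remark}[Size of the gap]
To match the best network with $n$ hyperplanes, an arbitrage-free network needs at least $(\gamma_d^{d/2}-o(1))\,n$ of them. The factor $\gamma_d^{d/2}$ is $d^{\,d/4-\mathcal{O}(d)}$. It exceeds $40$ for $d=20$, the largest basket in \cite{LPY24}.
\end{remark}

\begin{remark}[Sharpness of (a)]
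\label{rem:sharp}
The constant $a_d$ cannot be multiplied by $1.46$, in any dimension. Take $f(s)=|s|^2/2$, $\mu$ uniform, and
\[
g(s)=\sum_{i=1}^d\Big[\frac h2\Big(s_i-\frac h6\Big)_++h\sum_{k\ge1}(s_i-kh)_+\Big].
\]
Then $\A(g)=0$. For small $h$, each bracket agrees on $\X$ with the broken line interpolating $s_i^2/2$ at the multiples of $h$, lowered by $h^2/12$. So $g$ has $n\sim|\X|h^{-d}$ pieces on $\X$, and its squared error is equivalent to $dh^4/720$. Its constant is thus $\sqrt{d/720}$. This is less than $1.46\,a_d$, because $G_d\ge1/(2\pi e)$ by the maximal entropy property of the Gaussian law.
\end{remark}

\begin{remark}[Scope]
The theorem is asymptotic in $n$ for fixed $d$, and the proof gives no value for $c$ or $n_0$. It does not cover LogSumExp networks with a small parameter $\lambda$. We do not claim that $\gamma_d$ is optimal.
\end{remark}

\section{Convex functions approximation without arbitrage}
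\label{sec:proof}
The gradient of a network takes at most $n$ values, so quantization bounds its Delta error from below. We show that, in the absence of arbitrage, the price error bounds the Delta error from above. Comparing the two bounds gives claim (a).

\subsection{A radial portfolio}
Call a compactly supported finite signed measure $\sigma$ \emph{hinge-positive} if $\int\ell_+\dd\sigma\ge0$ for every affine function $\ell$. This notion is invariant under linear changes of variables. Such measures can be replaced by finite portfolios, by applying dual quantization \cite{PW12} to the long positions and ordinary quantization to the short ones.

\begin{lemma}
\label{lem:finite}
If $\sigma$ is hinge-positive and supported in $\X$, then $\int g\dd\sigma\ge-\A(g)\|\sigma\|$ for every continuous $g$.
\end{lemma}

\begin{proof}
Triangulate $\X$ and assign each point to one simplex containing it. Spread $\sigma^+$ over the vertices according to barycentric coordinates. Move the part of $\sigma^-$ assigned to each simplex to its barycenter. By Jensen's inequality, the resulting portfolio $\tilde\sigma$ satisfies $\int\psi\dd\tilde\sigma\ge\int\psi\dd\sigma$ for every convex $\psi$. It is therefore safe, and $\|\tilde\sigma\|\le\|\sigma\|$. Finally $\int g\dd\tilde\sigma\to\int g\dd\sigma$ as the mesh goes to $0$.
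\end{proof}

We now choose a non-negative function whose Fourier transform obeys a one-sided bound, in the manner of the linear programming bounds for sphere packings \cite{CE03}. Since each payoff depends on a single linear form, positivity is only required in dimension one. Set
\[
b(t):=\tfrac12\,|t|\,(1-|t|)_+^3,\qquad t\in\R .
\]

\begin{lemma}
\label{lem:kernel}
\begin{enumerate}[label=(\roman*)]
\item One has $\hat b(0)=\frac1{20}$ and $\xi^4\,\hat b(\xi)\le26-\xi^2$ for all $\xi\in\R$.
\item Let $\varphi$ be a smooth radial probability density supported in $\mathcal{B}(0,1)$, and define $\kappa$ by $\hat\kappa(\xi)=\hat b(|\xi|)\hat\varphi(\xi)$. Then $\kappa$ is real, smooth and supported in $\mathcal{B}(0,2)$, and $\kappa_h*\ell_+$ is convex for every affine $\ell$ and every $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\hat b(0)=\int_0^1t(1-t)^3\dd t=\frac1{20}$. On $[0,1]$, the polynomial $b$ has a triple zero at $1$, with $b'(0)=\frac12$ and $b'''(t)=9-12t$. Repeated integration by parts gives
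\[
\xi^4\,\hat b(\xi)=18-\xi^2+\Big(6\cos\xi-24\,\frac{\sin\xi}{\xi}\Big).
\]
The bracket is even. It is at most $6$ on $(0,\pi]$, at most $24/\pi<8$ on $[\pi,3\pi/2]$, and at most $\sqrt{36+256/\pi^2}<8$ beyond $3\pi/2$.

(ii) The function $\hat b$ is even and entire, with $|\hat b(z)|\le e^{|\mathrm{Im}\,z|}$. Hence $\zeta\mapsto\hat b\big((\sum_i\zeta_i^2)^{1/2}\big)$ is entire on $\mathbb{C}^d$. It is bounded by $e^{|\mathrm{Im}\,\zeta|}$, since $|\mathrm{Im}(\sum_i\zeta_i^2)^{1/2}|\le|\mathrm{Im}\,\zeta|$. The Paley--Wiener theorem gives the smoothness and the support of $\kappa$, which is real because $\hat\kappa$ is real and even.

For a unit vector $\theta$, the image of $\kappa(x)\dd x$ under $x\mapsto\langle\theta,x\rangle$ has Fourier transform $\hat b(\xi)\hat\varphi(\xi\theta)$. It is thus the convolution of $b$ with a marginal of $\varphi$, hence a positive measure. So $\kappa_h*\ell_+$ is a positive mixture of translates of $\ell_+$.
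\end{proof}

The kernel $\kappa$ itself need not be non-negative, so convolution with $\kappa$ need not preserve convexity. It does preserve the convexity of arbitrage-free quotes, and this is the information that we exploit.

\subsection{Delta error and price error}
\begin{proposition}
\label{prop:delta}
Let $U\subset\R^d$ be bounded, open and convex, and let $f\in\mathcal{C}^2(U)$ have a bounded Hessian. Let $h_n\to0$, let $g_n$ be convex on $U$, and set $e_n:=f-g_n$. Assume that $\|e_n\|_{\mathbb{L}^2(U)}=\mathcal{O}(h_n^2)$. Assume also that, for some non-negative $\delta_n=o(h_n^2)$,
\begin{equation}
\label{hyp}
\int g_n\dd\sigma\ge-\delta_n\|\sigma\|\quad\text{for every hinge-positive $\sigma$ supported in $U$.}
\end{equation}
Then, for every compact set $Q\subset U$ and every $R>0$,
\begin{equation}
\label{delta}
\int_Q\min\Big(\frac{|\nabla e_n|^2}{h_n^2},R^2\Big)\dd x\le\frac{26}{h_n^4}\int_Ue_n^2\dd x+\frac1{20}\int_U|\nabla^2f|^2\dd x+o(1).
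\end{equation}
\end{proposition}

\begin{remark}
Leaving aside the truncation and optimizing the scale, \eqref{delta} reads $\|\nabla e\|_2^2\le\sqrt{26/5}\,\|\nabla^2f\|_2\,\|e\|_2$. The networks of Remark \ref{rem:sharp} have mean squared Delta error equivalent to $dh^2/12$. They show that $\sqrt{26/5}$ cannot be lowered below $\sqrt5$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:delta}]
We drop the index $n$ and extend $e$ by $0$ outside $U$. Fix $\chi\in\mathcal{C}_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $Q$. Fix $\eta\in(0,1)$, take $\varphi$ supported in $\mathcal{B}(0,\eta)$, and let $\kappa$ be as in Lemma \ref{lem:kernel}. For $\rho\in\{\varphi,\kappa\}$ and $j\in\{1,2\}$, Young's inequality and the Lipschitz continuity of $\chi$ give
\begin{equation}
\label{young}
\|\nabla^j\rho_h*e\|_2=\mathcal{O}(h^{2-j}),\qquad
\big\|\chi\,(\nabla^j\rho_h*e)-\nabla^j\rho_h*(\chi e)\big\|_2=\mathcal{O}(h^{3-j}).
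\end{equation}

\emph{Step 1: positivity.} For large $n$, define on $\supp\chi$ the matrix fields
\[
M:=\nabla^2(\varphi_h*g),\qquad N:=\nabla^2(\kappa_h*g).
\]
Since $g$ is convex, $M\succeq0$. For $x\in\supp\chi$ and a unit vector $\theta$, the measure with density $s\mapsto\partial_\theta^2\kappa_h(x-s)$ is hinge-positive by Lemma \ref{lem:kernel}\,(ii), and its total variation is $\mathcal{O}(h^{-2})$. Thus \eqref{hyp} gives $N\succeq-o(1)I_d$, uniformly on $\supp\chi$. It follows that $\tr(MN)\ge-o(1)\tr M$. As $M$ is bounded in $\mathbb{L}^2(\supp\chi)$ by \eqref{young},
\begin{equation}
\label{pos}
\int\chi^2\tr(MN)\dd x\ge-o(1).
\end{equation}

\emph{Step 2: Fourier evaluation.} Uniformly on $\supp\chi$,
\[
M=\nabla^2f-\nabla^2\varphi_h*e+o(1),\qquad N=\tfrac1{20}\nabla^2f-\nabla^2\kappa_h*e+o(1).
\]
The terms containing $e$ are bounded in $\mathbb{L}^2$, and they tend to $0$ as distributions since $\|e\|_2\to0$. Hence they tend to $0$ weakly in $\mathbb{L}^2$, and the cross terms in \eqref{pos} vanish in the limit. With $u:=\chi e$, \eqref{young} and Plancherel's formula give
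\[
\int\chi^2\tr(MN)\dd x=\frac1{20}\int\chi^2|\nabla^2f|^2\dd x+\frac1{(2\pi)^d}\int|\xi|^4\,\hat b(h|\xi|)\,\hat\varphi(h\xi)^2\,|\hat u(\xi)|^2\dd\xi+o(1).
\]
By Lemma \ref{lem:kernel}\,(i) and $0\le\hat\varphi^2\le1$, the Fourier term is at most $26h^{-4}\|u\|_2^2-h^{-2}\|\nabla\varphi_h*u\|_2^2$. Combining this with \eqref{pos}, and using \eqref{young} with $j=1$, we obtain
\begin{equation}
\label{moll}
h^{-2}\int_Q|\nabla\varphi_h*e|^2\dd x\le\frac{26}{h^4}\int_Ue^2\dd x+\frac1{20}\int_U|\nabla^2f|^2\dd x+o(1).
\end{equation}

\emph{Step 3: removing the mollifier.} The Hessian of $g$ is a positive semi-definite matrix measure. Its mass on $\{\chi=1\}$ is at most $\int g\,\Delta\chi\dd x$, which is bounded in $n$. So $\nabla e$ has bounded variation near $Q$, uniformly in $n$, and for large $n$
\[
\int_Q|\nabla e-\nabla\varphi_h*e|\dd x\le C\eta h,
\]
where $C$ depends neither on $n$ nor on $\eta$. The map $z\mapsto\min(|z|^2,R^2)$ is $2R$-Lipschitz. Therefore the left side of \eqref{delta} exceeds that of \eqref{moll} by at most $2RC\eta$. Let $n\to+\infty$ and then $\eta\to0$.
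\end{proof}

\subsection{Proof of the main theorem}
The proof combines Proposition \ref{prop:delta} with standard tools. These are the localization used for polytopal approximation \cite{Lud99}, and the comparison of quantization cells with balls \cite{GL00}. Quantization of the gradient was also used in \cite{PK26}, to bound from below the Sobolev error of max-affine functions.

A \emph{configuration} is a finite union $\Lambda$ of translates of a full-rank lattice, having on average one point per unit volume. We write $r_\Lambda(x)$ for the distance from $x$ to $\Lambda$. We denote by $m_\Lambda$ and $\V(\Lambda)$ the mean and the variance of $r_\Lambda^2$ over a period.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\varepsilon\in(0,1)$. Partition $\X$, up to a null set, into finitely many open boxes $U_j$ of diameter less than $\varepsilon$. Let $H_j$ and $p_j$ be the values of $\nabla^2f$ and $p$ at the center of $U_j$. We take the boxes so small that
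\[
(1-\varepsilon)H_j\preceq\nabla^2f\preceq(1+\varepsilon)H_j\quad\text{and}\quad|p-p_j|\le\varepsilon p_j\quad\text{on }U_j .
\]
Set $\beta_j:=|U_j|\,(\det H_j)^{\frac2{d+4}}p_j^{\frac d{d+4}}$, so that $(\sum_j\beta_j)^{1+4/d}\to\mathcal{J}^2$ as $\varepsilon\to0$.

\medskip
(a) Let $e_n:=f-g_n$. We may assume that the lower limit is finite and is a limit. Let $n_j$ be the number of hyperplanes of $g_n$ whose slope lies in $\nabla f(U_j)$. These sets are open and disjoint, because $\nabla f$ is an injective local diffeomorphism. Hence $\sum_jn_j\le n$. Along a subsequence,
\[
\frac{n_j}{n}\to q_j,\qquad\frac{n^{4/d}}{|U_j|}\int_{U_j}e_n^2\dd x\to I_j<+\infty,\qquad\sum_jq_j\le1 .
\]

Fix $j$ and use the coordinates $H_j^{1/2}x$. The box becomes a parallelepiped $U$ of volume $(\det H_j)^{1/2}|U_j|$, on which $(1-\varepsilon)I_d\preceq\nabla^2f\preceq(1+\varepsilon)I_d$. The numbers $n_j$ and $I_j$ are unchanged. By Lemma \ref{lem:finite}, condition \eqref{hyp} holds with $\delta_n=\A(g_n)$. Let $\tau,R>0$ and apply Proposition \ref{prop:delta} with $h_n=\tau n^{-1/d}$ and truncation level $R/\tau$. For compact $Q\subset U$, this gives
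\begin{equation}
\label{up}
\limsup_n\int_Q\min\big(n^{2/d}|\nabla e_n|^2,R^2\big)\dd x\le|U|\Big(\frac{26\,I_j}{\tau^2}+\frac{(1+\varepsilon)^2d\,\tau^2}{20}\Big).
\end{equation}

We now bound the left side from below. Almost everywhere, $\nabla g_n$ is one of the slopes $z$ of the network. For each of them, the change of variables $\nabla f$ gives
\[
\int_Q\big(R^2-n^{2/d}|\nabla f-z|^2\big)_+\dd x\le\frac{2\,\omega_dR^{d+2}}{(1-\varepsilon)^d(d+2)\,n}.
\]
For large $n$ this integral vanishes unless $z\in\nabla f(U)$, since $\nabla f(Q)$ is a compact subset of that open set. Writing $\min(t,R^2)=R^2-(R^2-t)_+$, we see that the left side of \eqref{up} is at least
\[
R^2|Q|-\frac{2\,q_j\,\omega_dR^{d+2}}{(1-\varepsilon)^d(d+2)} .
\]
Let $Q$ increase to $U$. Since $R$ is arbitrary, \eqref{up} forces $q_j>0$. Choose $R$ so that $q_j\omega_dR^d=(1-\varepsilon)^d|U|$, and take the infimum over $\tau$. We get
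\[
(1-\varepsilon)^2\,d\,G_d\,\big(|U|/q_j\big)^{2/d}\le(1+\varepsilon)\sqrt{26\,d\,I_j/5},
\qquad\text{that is,}\qquad
I_j\ge\frac{(1-\varepsilon)^4}{(1+\varepsilon)^2}\,a_d^2\,\big(|U|/q_j\big)^{4/d}.
\]
Multiply by $(1-\varepsilon)p_j|U_j|$, sum over $j$, and use Hölder's inequality with $\sum_jq_j\le1$:
\[
\lim_n n^{4/d}\|e_n\|^2_{\mathbb{L}^2(\mu)}\ge\frac{(1-\varepsilon)^5}{(1+\varepsilon)^2}\,a_d^2\sum_j\beta_j^{1+4/d}q_j^{-4/d}
\ge\frac{(1-\varepsilon)^5}{(1+\varepsilon)^2}\,a_d^2\Big(\sum_j\beta_j\Big)^{1+4/d}.
\]
Letting $\varepsilon\to0$ proves (a).

\medskip
(b) Fix a configuration $\Lambda$. Set $q_j:=(1-\varepsilon)\beta_j/\sum_i\beta_i$ and $h_j:=\big((\det H_j)^{1/2}|U_j|/(q_jn)\big)^{1/d}$. The \emph{nodes} of $U_j$ are the points of $U_j\cap h_jH_j^{-1/2}\Lambda$. There are $(q_j+o(1))n$ of them, so there are at most $n$ nodes in all when $n$ is large. To each node $z\in U_j$ we attach the tangent hyperplane of $f$ at $z$, raised by $t_z:=m_\Lambda h_j^2/2$. The maximum $g\in\N_n$ of these hyperplanes satisfies
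\[
f(x)-g(x)=\min_z\big[f(x)-f(z)-\langle\nabla f(z),x-z\rangle-t_z\big].
\]
Every $x\in\X$ is within $\mathcal{O}(n^{-1/d})$ of a node, so $f-g=\mathcal{O}(n^{-2/d})$ uniformly. By strong convexity, a minimizing node is also within $\mathcal{O}(n^{-1/d})$ of $x$.

Suppose that $x\in U_j$ lies outside a boundary layer of width $Cn^{-1/d}$, with $C$ large. Then $U_j$ contains both the minimizing nodes and the point of $h_jH_j^{-1/2}\Lambda$ closest to $x$ in the metric $H_j$. Taylor's formula yields
\[
f(x)-g(x)=\frac{h_j^2}{2}\Big(r_\Lambda\big(H_j^{1/2}x/h_j\big)^2-m_\Lambda+\mathcal{O}(\varepsilon)\Big),
\]
where the implied constant only depends on $\Lambda$. The layers have vanishing volume. Averaging the periodic function $(r_\Lambda^2-m_\Lambda)^2$, we find
\[
\limsup_n n^{4/d}\mathcal{E}_n^2\le\Big(\frac{\V(\Lambda)}4+\mathcal{O}(\varepsilon)\Big)\sum_j\beta_j^{1+4/d}q_j^{-4/d}\xrightarrow[\varepsilon\to0]{}\frac{\V(\Lambda)}4\,\mathcal{J}^2 .
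\]
Proposition \ref{prop:constants} below states that $\inf_\Lambda\V(\Lambda)\le4a_d^2/\gamma_d^2$, which proves (b).

\medskip
(c) If the claim failed, there would be a sequence of integers $n\to+\infty$ and networks $g_n\in\N_n$ with error at most $\gamma\mathcal{E}_n$ and $\A(g_n)=o(n^{-2/d})$. Then (a) and (b) would give $a_d\mathcal{J}\le\gamma a_d\mathcal{J}/\gamma_d$, which is false.

\medskip
(d) Replacing LogSumExp by the maximum changes a network by $o(n^{-2/d})$ uniformly. It thus changes its error, and by \eqref{lip} its arbitrage, by $o(n^{-2/d})$. So (a) and (b) carry over, and (c) follows as before.
\end{proof}

\section{Basket pricing through scenarios}
\label{sec:scenarios}
Theorem \ref{main} leaves open the possibility that arbitrage-free networks converge more slowly than $n^{-2/d}$. We now rule this out for the price \eqref{price}.

A model with $m$ scenarios gives a price that is a positive sum of $m$ hinge functions. For general mixtures of hinges, the optimal uniform error of such sums is of order $m^{-1/2-3/(2d)}$ \cite{BLM89,Mat96,Sie23}, which is too large for our purpose. For very smooth targets, the order $m^{-2}\log m$ is known when signed coefficients are allowed \cite{SX22}. We need the order $m^{-2}$, with coefficients that are probabilities. As in \cite{BST18}, we use the smoothing obtained by integrating the payoff along one direction.

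\begin{theorem}[Arbitrage-free approximation]
\label{thm:scen}
There is a constant $C$, depending on the model and on $\X$, with the following property. For every $m\ge1$ there is a random vector $Y_m$ taking at most $m$ values in $\R_+^d$, with $\E Y_m=\E Y$, such that $v_m(s):=\E(\langle s,Y_m\rangle-1)_+$ satisfies
\[
\sup_\X|v-v_m|\le C\,m^{-2}.
\]
Moreover $\A(v_m)=0$ and $v_m\in\N_n$ for $n=(m+1)^d$. Arbitrage-free networks with $n$ hyperplanes therefore achieve the uniform error $\mathcal{O}(n^{-2/d})$.
\end{theorem}

\begin{remark}
The identity $\E Y_m=\E Y$ is the martingale condition, so the quotes $v_m$ remain free of arbitrage when cash and the assets are traded too. The order $m^{-2}$ is optimal. Indeed, any segment in $\X$ contains a subsegment of relative length $1/(m+1)$ on which $v_m$ is affine, while $v$ is strongly convex.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:scen}]
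Let $\nu:=w\dd\theta\dd t$ be the finite measure in \eqref{polar}. An atom of mass $c$ at $(\theta,t)$ corresponds to the scenario $\theta/t$ with probability $ct$. It thus suffices to replace $\nu$, for each $M\ge1$, by a positive measure with $\mathcal{O}(M)$ atoms and the same integrals of $\theta$ and $t$, while changing \eqref{polar} by $\mathcal{O}(M^{-2})$ on $\X$.

To \emph{collapse} a positive measure is to move all its mass to its barycenter. This preserves the integrals of affine functions of $(\theta,t)$. Choose $I=[A,B]\subset(0,+\infty)$ with $\X\subset I^d$, so that $\langle s,\theta\rangle\in I$ for $s\in\X$. The parts of $\nu$ in $\{t<A\}$ and in $\{t>B\}$ can each be collapsed with no error.

\medskip
\emph{Step 1: a positive polynomial expansion.} We claim that, for some $\varrho\in(0,1)$,
\begin{equation}
\label{expansion}
w=\sum_{k\ge0}P_k\quad\text{and}\quad0\le P_k\le C\varrho^k\quad\text{on }\Theta\times I,
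\end{equation}
where $P_k$ is measurable and $P_k(\theta,\cdot)$ is a polynomial of degree at most $k$.

Fix a closed ellipse with foci $A$ and $B$ inside the open right half-plane. By \eqref{polar}, $w(\theta,\cdot)$ is holomorphic there and bounded by $c_0e^{C\Xi}$, while $w\ge c_0e^{-C\Xi}$ on $I$. By Theorem \ref{tools}\,(ii), after enlarging $C$, its Chebyshev partial sums $T_k$ satisfy $|w-T_k|\le\epsilon_k:=c_0e^{C\Xi}\varrho^k$ on $I$. Set
\[
S_k:=T_k-\frac{1+\varrho}{1-\varrho}\,\epsilon_k .
\]
Then $0\le S_{k+1}-S_k\le4\epsilon_k$ and $S_k\to w$ on $I$. Moreover $S_k\ge w-2\epsilon_k/(1-\varrho)\ge0$ as soon as $k\ge k(\theta):=\lceil C'\Xi(\theta)\rceil$, for a suitable constant $C'$.

Put $P_k:=0$ for $k<k(\theta)$, $P_k:=S_k$ for $k=k(\theta)$, and $P_k:=S_k-S_{k-1}$ for $k>k(\theta)$. In all cases $0\le P_k\le c_0e^{C''\Xi}\varrho^k$ for some constant $C''$. For $k=k(\theta)$ this follows from $S_k\le w$ and $k\le(C'+1)\Xi$. The function $c_0e^{C''\Xi}$ is bounded by Proposition \ref{prop:v}, which proves \eqref{expansion}.

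\medskip
\emph{Step 2: finitely many directions.} For fixed $\theta$, the function
\[
\X\ni s\mapsto\int_I\big(\langle s,\theta\rangle-t\big)_+P_k(\theta,t)\dd t=\int_A^{\langle s,\theta\rangle}\big(\langle s,\theta\rangle-t\big)P_k(\theta,t)\dd t
\]
is a polynomial of degree at most $k+2$. Apply Theorem \ref{tools}\,(iii) to the map that sends $\theta$ to the coefficients of this polynomial, the vector $\int_I(\theta,t)P_k(\theta,t)\dd t$, and the constant $1$. It replaces $P_k\dd\theta\dd t$, without changing prices on $\X$ or the integrals of $\theta$ and $t$, by
\[
\sum_{i=1}^{N_k}c_{k,i}\,\delta_{\theta_{k,i}}\otimes P_k(\theta_{k,i},t)\dd t,\qquad N_k\le C(k+1)^d,\quad c_{k,i}\ge0,\quad\sum_ic_{k,i}=\int_\Theta\mathrm{d}\theta .
\]

\medskip
\emph{Step 3: finitely many atoms.} Let $l_k:=\lfloor M\varrho^{k/4}\rfloor$. If $l_k\ge1$, cut $I$ into $l_k$ equal intervals, and collapse each of the $N_kl_k$ resulting pieces. For given $s$ and $i$, the function $t\mapsto(\langle s,\theta_{k,i}\rangle-t)_+$ is affine on all intervals but at most one. The exceptional piece has length $|I|/l_k$ and mass at most $Cc_{k,i}\varrho^k/l_k$. The error at level $k$ is thus at most $C\varrho^kl_k^{-2}\le4C\varrho^{k/2}M^{-2}$, and these errors sum to $\mathcal{O}(M^{-2})$.

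The levels with $l_k=0$ have total mass $\mathcal{O}(M^{-4})$. We collapse them together into one atom, with an error $\mathcal{O}(M^{-4})$. The total number of atoms is at most $3+M\sum_kN_k\varrho^{k/4}=\mathcal{O}(M)$, as required.

\medskip
\emph{Step 4: the network.} If $Y_m$ takes the values $y_i$ with probabilities $\pi_i$, then
\begin{equation}
\label{cube}
v_m(s)=\max_{\iota\in\{0,1\}^m}\ \sum_{i=1}^m\iota_i\,\pi_i\big(\langle s,y_i\rangle-1\big).
\end{equation}
One pattern $\iota$ suffices for each region cut out by the $m$ sets $\{\langle s,y_i\rangle=1\}$. There are at most $\sum_{j\le d}\binom mj\le(m+1)^d$ regions.
\end{proof}

\subsubsection*{Practitioner's corner: scrambling without arbitrage}
Formula \eqref{cube} is a two-layer scrambled network in the sense of \cite{LPY24}. Its first layer holds the scenarios, and its second layer is a matrix of zeros and ones. Freezing this second layer, and training only the scenarios and their probabilities, keeps the quotes free of arbitrage at every iteration. The second layer need not be stored, since the maximum is a sum of $m$ positive parts. Theorem \ref{main} bounds from below what this costs in hyperplanes, whereas Theorem \ref{thm:scen} shows that it needs far fewer parameters. For an unconstrained network, \eqref{lip} shows that a half bid--ask spread equal to the uniform pricing error absorbs the arbitrage. By Theorem \ref{main}\,(c), a spread that is $o(n^{-2/d})$ does not do so for a nearly optimal network.

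\section{Numerical constants}
\label{sec:constants}
It remains to exhibit good configurations in every dimension. We use lattices up to dimension $10$ and random points beyond, as is customary in quantization \cite{GL00}. The quantity of interest here is the variance of the squared distance rather than its mean.

\begin{proposition}
\label{prop:constants}
For every $d\ge2$, one has $\inf_\Lambda\V(\Lambda)\le4a_d^2/\gamma_d^2$.
\end{proposition}

\begin{proof}
By \eqref{consts}, $4a_d^2=\dfrac{10\,d\,\omega_d^{-4/d}}{13\,(d+2)^2}$. The maximum defining $\gamma_d$ equals $1.03$ for $d\le10$, and equals its second argument for $d\ge11$.

\medskip
\emph{Dimensions $2$ to $10$.} On a regular hexagon of side $a$ centered at $0$, the means of $|x|^2$ and $|x|^4$ are $5a^2/12$ and $7a^4/30$. Unit area means $a^4=4/27$. The hexagonal lattice $A_2$ thus has $\V(A_2)=43/4860$.

Next, let $D_d$ be the lattice of integer points with even sum. A nearest point of $D_d$ is obtained by rounding all coordinates and, if the sum is odd, rounding the worst coordinate the other way \cite{CS82}. For a uniform point, the squared distance to $D_d$ therefore has the law of
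\[
S+B(1-Z),\qquad S:=\sum_{i=1}^dU_i^2,\quad Z:=2\max_i|U_i|,
\]
where the $U_i$ are uniform on $[-\frac12,\frac12]$, $B$ is Bernoulli with parameter $\frac12$, and all are independent. We have $\Var S=d/180$, $\E Z^j=d/(d+j)$ and $\E(S\,|\,Z)=(d+2)Z^2/12$. The variance of the squared distance is $\Var S+\Var(B(1-Z))-\Cov(S,Z)$. After rescaling $D_d$, which has covolume $2$, we get
\[
\V(D_d)=2^{-4/d}\Big(\frac d{180}+\frac1{(d+1)(d+2)}-\frac1{4(d+1)^2}-\frac d{6(d+1)(d+3)}\Big).
\]
Finally $\V(\Lambda\times\Lambda')=\V(\Lambda)+\V(\Lambda')$, by independence. Table \ref{table} evaluates these closed forms. In each column, the last entry is more than $1.03^2$ times the one above it.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|ccccccccc|}
\hline
$d$&2&3&4&5&6&7&8&9&10\\ \hline
$\Lambda$&$A_2$&$D_3$&$D_4$&$D_5$&$D_6$&$D_7$&$D_4\times D_4$&$D_4\times D_5$&$D_5\times D_5$\\ \hline
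$10^4\,\V(\Lambda)\le$&89&120&133&157&191&231&266&290&314\\ \hline
$10^4\cdot4a_d^2\ge$&97&136&173&207&241&273&305&336&367\\ \hline
\end{tabular}
\caption{\textit{Lattice configurations against the no-arbitrage threshold. Each factor is scaled to unit covolume.}}
\label{table}
\end{table}

\emph{Dimensions $d\ge11$.} Draw $N$ independent uniform points in a cubic torus of volume $N$, and extend them periodically to a configuration $\Lambda$. For fixed $x$, the variable $\omega_dr_\Lambda(x)^d$ converges in law, as $N\to+\infty$, to a standard exponential variable $E$. Since $\mathbb{P}(r_\Lambda(x)>u)\le e^{-cu^d}$ uniformly in $N$, all moments converge. Put $t:=2/d$. The variance $\V(\Lambda)$ is at most the average of $(r_\Lambda^2-\omega_d^{-t}\,\E E^t)^2$ over the torus. Taking expectations and letting $N\to+\infty$ gives
\[
\inf_\Lambda\V(\Lambda)\le\omega_d^{-4/d}\big(\Gamma(1+2t)-\Gamma(1+t)^2\big).
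\]
Euler's product gives $\Gamma(1+t)^2/\Gamma(1+2t)=\prod_{k\ge1}\big(1-t^2/(k+t)^2\big)$, and $\Gamma(1+2t)\le1$. Hence
\[
\Gamma(1+2t)-\Gamma(1+t)^2\le\sum_{k\ge1}\frac{t^2}{(k+t)^2}\le t^2\Big(\frac1{(1+t)^2}+\frac1{t+3/2}\Big)\le\frac{5\,t^2}{3(1+t)}=\frac{20}{3d(d+2)} .
\]
Multiplied by $\omega_d^{-4/d}$, the last expression is exactly $4a_d^2/\gamma_d^2$.
\end{proof}

\appendix
\section{Classical results used in the proofs}
\begin{theorem}
\label{tools}
\begin{enumerate}[label=(\roman*)]
\item \emph{(Popoviciu \cite{Pop65}.)} For every convex $\psi:\R\to\R$ and all $x_1,x_2,x_3\in\R$,
\[
\sum_{i=1}^3\psi(x_i)+3\,\psi\Big(\frac{x_1+x_2+x_3}3\Big)\ge2\sum_{i<j}\psi\Big(\frac{x_i+x_j}2\Big).
\]
\item \emph{(Bernstein; see \cite[Theorem 8.2]{Tre13}.)} Let $F$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $1/\varrho>1$. Then its Chebyshev partial sum of degree $k$ differs from $F$ by at most $2M\varrho^{k+1}/(1-\varrho)$ on $[-1,1]$.
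\item \emph{(Richter \cite{Ric57}.)} If an $\R^N$-valued function $F$ is integrable with respect to a finite positive measure, then its integral is a linear combination, with non-negative coefficients, of at most $N$ values of $F$.
\end{enumerate}
\end{theorem}

\end{document}
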